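# Safe Incremental Stabilization of Partially Unknown Fully Actuated Systems up to the Speed Limit: A Nontrapping Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

An incrementally stable system forgets its initial condition, and a safety filter should alter only unsafe commands. We determine when one controller can achieve both for a fully actuated second-order system whose drift is known up to a bounded Lipschitz error and whose compact safe set is given by an energy-based barrier function. Such a set imposes a position-dependent speed limit, and hence a Riemannian metric in which length is travel time. For every bound on the commands and every fixed clearance in position, we ask for safe, exponentially incrementally input-to-state stable (δ-ISS) dynamic controllers that follow all nominal motions up to a fraction $1-\varepsilon$ of the speed limit, with stability constants independent of $\varepsilon$. We prove that they exist if and only if the metric has no trapped geodesic. If the metric has a nondegenerate closed geodesic, then for some command bound, clearance and $\varepsilon$, no time-invariant controller achieves even incremental practical stability with a small offset, even with an exact model. For a $C^1$-open and dense set of speed limits, one of these two outcomes occurs. A planar example exhibits the exact threshold between them.

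## 1 Introduction

Incremental stability requires trajectories driven by the same input to approach one another. It makes the response to a command repeatable, forces entrainment to periodic commands [1], and underlies the construction of symbolic models [2]. For known systems without state constraints, incremental input-to-state stability (δ-ISS) can be enforced by backstepping [3].

Safety is harder to combine with this property. A control barrier function filter can create undesired equilibria and limit cycles [4]. Sangeerth, Sundarsingh, Dey and Jagtap [5] combined such a filter with feedback linearization and a Gaussian process model of a second-order system. Their guarantee is invariance of an enlarged safe set together with incremental input-to-state *practical* stability (δ-ISpS), in which trajectories converge only up to an offset. Sangeerth, Ghosh and Jagtap [6] removed the offset for a class of star-shaped safe sets. They require an input matrix of full row rank, which excludes second-order systems. These works leave open whether the offset for second-order systems comes from the model error, from the design, or from the safe set itself.

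The question needs one more requirement, because a controller that ignores its command and parks the system is both safe and incrementally stable. We therefore require *transparency*: nominal motions that keep a fixed clearance in position and use at most a fraction $1-\varepsilon$ of the speed limit must be followed to within $\varepsilon$.

We answer the question for the energy-based safe sets of Singletary, Kolathaya and Ames [7], with a compact, connected and smoothly bounded set of positions. No convexity is assumed. The answer depends only on the geodesics of the travel-time metric, which are the locally fastest safe motions.

- Safe, transparent and exponentially δ-ISS controllers with constants independent of $\varepsilon$ exist, for every clearance and command bound, if and only if no geodesic is trapped (Theorem 4.1). The controllers are finite-dimensional and time-invariant. They tolerate any model error with known amplitude and Lipschitz bounds, have no offset, and keep the original safe set.
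- A single nondegenerate closed geodesic rules out δ-ISpS with a small offset for all safe, transparent, time-invariant controllers, once $\varepsilon$ and the clearance are small and the command bound is large (Theorem 5.3). An exact model does not help.
- For a $C^1$-open and dense set of speed limits, one of these two outcomes occurs (Theorem 5.4).

Known topological obstructions to safety [8, 9] concern invariance alone. The obstruction here is metric: the safe sets in our case study are all diffeomorphic to a ball, and they fall on both sides of the criterion.

Several ingredients have precedents. Our controller has the architecture of a reference governor [10], and clipped geodesic filters were used for animation in [11]. The link between simple pursuit and complete geodesics appears in the work of Alexander, Bishop and Ghrist [12] and of Bramson, Burdzy and Kendall [13]; Lemma 4.2 is a quantitative relative of it. Escape functions come from scattering theory [14], and Lemma 4.3 is a persistency of excitation argument in the manner of [15]. The density proof follows the idea of Rifford's $C^1$ closing lemma [16]. To our knowledge, neither the criterion nor the closed-geodesic obstruction to incremental stabilization has appeared before.

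**Notations:** The Euclidean norm is $\|\cdot\|$, and $\|\upsilon\|_\infty$ is the essential supremum of a signal. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and smooth means $C^\infty$. The symbols $\langle\cdot,\cdot\rangle$, $|\cdot|$, $\nabla$, $\operatorname{Hess}$, $\exp$ and the covariant derivative $D_t$ refer to the metric $G$ of Section 3.2, unless a subscript names another metric. Tangent vectors are identified with elements of $\mathbb R^n$. The constant $C$ may change from line to line.

## 2 Incremental Stability on Invariant Sets

Consider a family of plants with state $x$ and input $u$, and a compact safe set $X$. A *controller* is a time-invariant system

$$\dot z=\varphi(x,z,\upsilon),\qquad u=p(x,z,\upsilon),\tag{1}$$

with $z\in\mathbb R^{n_z}$. Static feedback is the case $n_z=0$. The command $\upsilon$ is measurable, with values in $W=\{\upsilon\in\mathbb R^n:\|\upsilon\|\le w\}$. We write $\zeta=(x,z)$.

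**Definition 2.1 (Safe controller).** A *safe controller* is a controller (1) together with a compact set $S\subset X\times\mathbb R^{n_z}$ such that $\varphi$ and $p$ are locally Lipschitz near $S\times W$, and $S$ is forward invariant for every command and every plant in the family.

**Definition 2.2 (δ-ISpS [5] and exponential δ-ISS).** A safe controller is *δ-ISpS with offset $c$* if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ such that, for each plant, any two solutions in $S$ satisfy

$$\|\zeta(t)-\zeta'(t)\|\le\beta(\|\zeta(0)-\zeta'(0)\|,t)+\alpha(\|\upsilon-\upsilon'\|_\infty)+c.\tag{2}$$

It is *exponentially δ-ISS with constant $\Gamma\ge1$* if they satisfy

$$\|\zeta(t)-\zeta'(t)\|\le\Gamma e^{-t/\Gamma}\|\zeta(0)-\zeta'(0)\|+\Gamma\|\upsilon-\upsilon'\|_\infty.\tag{3}$$

Inequality (3) implies (2) with $c=0$. Since (2) always holds with $c=\operatorname{diam}S$, it is informative only for small offsets.

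## 3 System Description and Preliminaries

### 3.1 Partially Unknown Second-Order Systems

Let $q,u\in\mathbb R^n$ with $n\ge2$, let $x=(q,\dot q)$, and consider

$$\ddot q=f(x)+g(x)u.\tag{4}$$

**Assumption 3.1.** The matrix $g$ is known, invertible and locally Lipschitz. The drift is $f=\mu+d$, where $\mu$ is known and locally Lipschitz. The family of plants consists of all locally Lipschitz errors $d$ with $\|d(x)\|\le D$ and $\|d(x)-d(x')\|\le D\|x-x'\|$ on $X$, for a known $D\ge0$.

This covers Gaussian process models. Suppose that $f_i$ has norm at most $B_i$ in the reproducing kernel Hilbert space of a smooth kernel $\mathsf k$. Then

$$|f_i(x)|^2\le B_i^2\,\mathsf k(x,x),\qquad |f_i(x)-f_i(x')|^2\le B_i^2\big(\mathsf k(x,x)-2\mathsf k(x,x')+\mathsf k(x',x')\big).$$

With $\mu$ the posterior mean, these bounds give a deterministic value of $D$.

### 3.2 Energy-Based Barrier Functions and the Travel-Time Metric

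Following [7], the safe set is

$$X=\Big\{(q,\xi):h_0(q)-\tfrac12\xi^\top M(q)\xi\ge0\Big\}.\tag{5}$$

**Assumption 3.2.** The function $h_0$ and the symmetric positive definite matrix $M$ are smooth. The set $Q=\{h_0\ge0\}$ is nonempty, compact and connected, and $dh_0\ne0$ on $\{h_0=0\}$.

Typically $M$ is the inertia matrix, but we do not need this. On $\Omega=\{h_0>0\}$ define the *travel-time metric*

$$G=\frac{M}{2h_0}.$$

A motion in $\Omega$ is safe exactly when $|\dot q|\le1$.

**Definition 3.3.** A *trapped geodesic* is a unit-speed geodesic $\gamma:\mathbb R\to\Omega$ that stays in a compact subset of $\Omega$. The metric is *nontrapping* if there is none.

In a nontrapping metric, the geodesic segments inside a given compact set have bounded length. Otherwise their unit tangents at the midpoints would accumulate at the initial vector of a trapped geodesic.

**Lemma 3.4.** *Let $b=-\log h_0$ and $\Omega_l=\{b\le l\}$. There is $l_*$ such that $db\neq0$ and $\operatorname{Hess}b\succ0$ on $\{b\ge l_*\}$, and every trapped geodesic lies in $\Omega_{l_*}$. For each $l\ge l_*$ the following hold.*

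1. *There is a smooth flow $\Phi_\tau$ on $\mathbb R^n$ that fixes $\Omega_l$ pointwise and along which $b$ has negative derivative on $\{b>l\}$. For $\tau>0$ it satisfies $\Phi_\tau(Q)\subset\Omega$, and $|d\Phi_\tau\xi|\le|\xi|$ over $\Omega$.*
2. *If $G$ is nontrapping, then $\Omega_l$ is contractible.*
3. *If $G$ is nontrapping, there is a smooth function $\Theta$ on the unit tangent bundle over a neighborhood of $\Omega_l$ whose derivative along the geodesic flow is $1$.*

*Proof.* The conformal change formula for the Levi-Civita connection gives

$$\operatorname{Hess}b=\frac{|dh_0|_M^2\,M-2h_0\operatorname{Hess}_Mh_0}{2h_0^2}.\tag{6}$$

This is positive definite near $\partial Q$, which provides $l_*$. If a complete geodesic has $b(\gamma(t_0))>l_*$, follow it in a time direction in which $b\circ\gamma$ has nonnegative derivative at $t_0$. Then $b\circ\gamma$ remains strictly convex and is unbounded, so $\gamma$ is not trapped.

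(1) Choose a smooth convex $\chi$ with $\chi=0$ on $(-\infty,l]$, $\chi'>0$ on $(l,\infty)$ and $\chi'=1$ on $[l+1,\infty)$. Then $\psi=\chi\circ b$ has $\operatorname{Hess}\psi\succeq0$. The field $-\nabla\psi=2\chi'(b)\nabla_Mh_0$ extends smoothly across $\partial Q$, where it points strictly inward. Extend it with compact support and let $\Phi_\tau$ be its flow. Variation fields satisfy $D_\tau\xi=-(\operatorname{Hess}\psi)\xi$, so their length does not increase.

(2) The set $\Omega_l$ is a deformation retract of $\Omega$, so it is connected, and its boundary is strictly convex. A compact connected Riemannian manifold with strictly convex boundary, in which every geodesic reaches the boundary in finite time, is contractible ([17]; [18, Section 3.7]).

(3) For a unit vector over $\{b<l+1\}$, let $-\Theta$ be the first time at which its geodesic reaches $\{b=l+1\}$. This time is finite. The crossing is transverse by strict convexity of $b$, so $\Theta$ is smooth by the implicit function theorem. ∎

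We also use two standard local formulas. Let $r(t)$ lie in a fixed compact subset of $\Omega$, and let $y=\exp_rV$ with $|V|\le\rho_0$, where $\rho_0\le1$ is small. Let $P$ be parallel transport from $r$ to $y$ along the short geodesic. For every vector field $Z$ along $r$,

$$D_tV=P^{-1}\dot y-\dot r+R(r,V)[\dot r,P^{-1}\dot y],\tag{7}$$

$$|D_t(PZ)-PD_tZ|\le C|V|\,|Z|\,(|\dot r|+|\dot y|).\tag{8}$$

Here $R(r,V)$ is linear in the bracketed pair, smooth in $(r,V)$, and $O(|V|^2)$. Indeed, $D_tV=J'(0)$ for the Jacobi field with $J(0)=\dot r$ and $J(1)=\dot y$, and $|J''|\le C|V|^2|J|$. The difference in (8) is an integral of the curvature tensor along the same geodesic.

### 3.3 Transparent Controllers

Fix $\lambda_1,\lambda_2>0$. The *nominal system* is

$$\mathcal Lr:=\ddot r+(\lambda_1+\lambda_2)\dot r+\lambda_1\lambda_2r=\upsilon.\tag{9}$$

It is the closed loop of [5] when the model is exact and the safety filter is inactive. For a nonempty compact $K\subset\Omega$ and $0<\varepsilon\le\frac12$, put

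$$X_{K,\varepsilon}=\{(q,\xi):q\in K,\ |\xi|\le1-\varepsilon\}.$$

Every compact subset of the interior of $X$ lies in such a set.

**Definition 3.5.** A safe controller is *$(K,\varepsilon)$-transparent* if for each $a\in X_{K,\varepsilon}$ there is $z_a$ with $(a,z_a)\in S$ and the following property. For every plant, command and $T\ge0$, if the solution $(r,\dot r)$ of (9) from $a$ stays in $X_{K,\varepsilon}$ on $[0,T]$, then the closed-loop solution from $(a,z_a)$ satisfies $\|x-(r,\dot r)\|\le\varepsilon$ on $[0,T]$.

Safety and incremental stability are required for all commands, including those whose nominal motion leaves $X$.

## 4 Incremental Stability with Safety up to the Speed Limit

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the following are equivalent.*

*(a) The travel-time metric is nontrapping.*

*(b) For every compact $K\subset\Omega$ and every $w>0$ there is $\Gamma$ such that, for every $\varepsilon\in(0,\frac12]$, some safe $(K,\varepsilon)$-transparent controller is exponentially δ-ISS with constant $\Gamma$.*

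*If (a) holds, the dimension of these controllers and a bound on $\|u\|$ can also be chosen independently of $\varepsilon$. If (a) fails, there are $K$, $w$ and $c_1>0$ such that, even when $D=0$, every safe $(K,\varepsilon)$-transparent controller satisfying (3) has*

$$\Gamma^2\log(2\Gamma)\ge c_1\varepsilon^{-1/2}.\tag{10}$$

To prove (b), we build a contracting filter that lowers the top speed of a curve by a small fixed amount and leaves slower curves unchanged. We then connect finitely many such filters in series.

### 4.1 A Geometric Speed Limiter

Assume (a). Fix $l\ge l_*$ and $\bar s\ge2$, put $B=\Omega_{l+1}$, and take the flow $\Phi_\tau$ of Lemma 3.4 for the level $l$. The parameters below satisfy

$$\tfrac34\le s\le\bar s,\qquad0<\varepsilon\le\delta\le\tfrac14.$$

In this subsection the constants $C,C_i$ depend only on $G,l,\bar s$ and the choices made in Lemma 3.4. An *$(s,A)$-curve* is a curve $r:[0,\infty)\to B$ with locally Lipschitz derivative, $|\dot r|\le s$, and $|D_t\dot r|\le A$ almost everywhere.

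Let $\vartheta$ be the convolution of $\rho\mapsto\min(\rho,s)$ with a nonnegative even mollifier supported in $[-\varepsilon/2,\varepsilon/2]$. On each tangent space define

$$\operatorname{sat}(\xi)=\vartheta(|\xi|)\,\xi/|\xi|.$$

This smooth map is the identity for $|\xi|\le s-\varepsilon/2$. It takes values in the ball of radius $s$, and differs by at most $\varepsilon/2$ from the nearest-point projection $\Pi$ onto that ball. Its derivative is symmetric, with radial eigenvalue $\vartheta'(|\xi|)$ and tangential eigenvalue $\vartheta(|\xi|)/|\xi|$. Hence, for $|\xi|\le\bar s+2$ and $c_0=1/(2\bar s+4)$,

$$c_0\,\mathcal N(\xi)\preceq D\operatorname{sat}(\xi)\preceq I,\qquad\mathcal N(\xi):=I-\frac{\langle\xi,\cdot\rangle\,\xi}{\max(|\xi|,\frac12)^2}.\tag{11}$$

The map $\mathcal N$ is Lipschitz. On bounded sets over $B$, the map $\operatorname{sat}$ is Lipschitz jointly in the base point and the vector, uniformly in $s$ and $\varepsilon$. To see this, write it in the orthonormal frame $G^{-1/2}$.

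The *limiter at level $s$* has input $r$, state $V$, and dynamics

$$D_tV=\operatorname{sat}(\dot r-V)-\dot r+R(r,V)[\dot r,\operatorname{sat}(\dot r-V)].\tag{12}$$

By (7), this says that $y=\exp_rV$ pursues $r$ according to $\dot y=P\operatorname{sat}(\dot r-V)$. The next lemma shows that the pursuer keeps up with a slightly faster target.

**Lemma 4.2.** *There are $C_1,C_2,C_3,\delta_1>0$, independent of $A$, with the following property. If $\delta\le\delta_1$, $r$ is an $(s+\delta,A)$-curve and $V(0)=0$, then $|V(t)|\le C_1\delta<\rho_0$ for all $t\ge0$, and the output*

$$r^+=\Phi_{C_2\delta}(\exp_rV)\tag{13}$$

*is an $(s,A+C_3\delta)$-curve.*

*Proof.* Put $a=\Pi\dot r$ and $\omega=\Pi(a-V)-a$. Since $|a-\dot r|\le\delta$, equation (12) gives

$$D_tV=\omega+E,\qquad|E|\le3\delta+C|V|^2.$$

Since $\Pi a=a$, firm nonexpansiveness of $\Pi$ gives $\langle V,\omega\rangle\le-|\omega|^2$. Where $V\ne0$, define $U=-V/|V|$ and $\nu=|\omega|/|V|\le1$. Then

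$$\frac d{dt}\log|V|\le-\nu^2+\frac{|E|}{|V|},\qquad|D_tU|\le\nu+\frac{|E|}{|V|}.\tag{14}$$

We claim that $|a-sU|\le(1+2s)\nu$. This is clear if $\nu=1$. If $\nu<1$, then $a-V$ lies outside the ball, and $(a-V)-\Pi(a-V)=-(V+\omega)$ is a positive multiple of $\Pi(a-V)$. Therefore

$$a+\omega=-s\,\frac{V+\omega}{|V+\omega|}.$$

The right side is within $2s\nu$ of $sU$, and $|\omega|\le\nu$. This proves the claim.

Thus the curve $(r,U)$ in the unit tangent bundle has horizontal velocity $sU+O(\nu+\delta)$ and vertical velocity $D_tU$. With $\Theta$ from Lemma 3.4 for the level $l+1$,

$$\frac d{dt}\Theta(r,U)\ge\frac34-C_4\Big(\nu+\delta+\frac{|E|}{|V|}\Big).$$

Let $\eta=C_4^{-2}$ and $L=\log|V|-\eta\,\Theta(r,U)$. Since $-\nu^2+\eta C_4\nu\le\eta/4$, inequality (14) yields

$$\dot L\le-\frac\eta2+C\Big(\frac\delta{|V|}+|V|\Big).$$

So $L$ decreases while $C_5\delta\le|V|\le1/C_5$, for some $C_5\ge1/\rho_0$. Put $C_1=C_5\exp(2\eta\max|\Theta|)$, with the maximum taken over unit vectors based in $B$. If $C_1\delta<1/C_5$, a solution from $V=0$ can never exceed $|V|=C_1\delta$.

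For small $\delta$ it follows that $b(y)\le l+1+C\delta\le l+2$. On $\{l+1\le b\le l+2\}$ the flow $\Phi$ lowers $b$ at a rate bounded away from zero. Hence $r^+\in B$ for a suitable $C_2$. Also $|\dot r^+|\le|\dot y|\le s$.

Finally, $|D_tV|\le|V|+|E|\le C\delta$. The map $\operatorname{sat}$ commutes with parallel transport, so (8) and (11) give

$$|D_t\dot y|\le|D_t\dot r-D_tV|+C|V|\le A+C\delta.$$

The covariant second derivative of $\Phi_\tau$ vanishes at $\tau=0$, so it is $O(\delta)$ on $\Omega_{l+2}$ at $\tau=C_2\delta$. Since $d\Phi_\tau$ does not increase lengths, $|D_t\dot r^+|\le|D_t\dot y|+C\delta$. ∎

A saturated limiter contracts only across the direction of motion. Nontrapping forces that direction to turn, which gives contraction in every direction.

**Lemma 4.3.** *For each $A$ there are $\delta_2,\kappa,C_A>0$, independent of $s$ and $\varepsilon$, with the following property. Let $\delta\le\delta_2$, let $r,r'$ be $(s+\delta,A)$-curves, and let $V,V'$ be corresponding solutions of (12) that are bounded by $C_1\delta$. Then*

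$$\|V(t)-V'(t)\|\le C_Ae^{-\kappa t}\|V(0)-V'(0)\|+C_A\int_0^te^{-\kappa(t-\tau)}\big\|(r,\dot r)-(r',\dot r')\big\|\,d\tau.$$

*Proof.* First consider $D_t\xi=-H(t)\xi$ along an $(\bar s+1,A)$-curve $r$, where $H$ is measurable and symmetric with

$$c_0\,\mathcal N(\dot r)\preceq H\preceq2I.\tag{15}$$

The length $|\xi|$ does not increase. Choose $T$ so that $B$ contains no geodesic segment of length $T/2$. We claim that $|\xi(T)|/|\xi(0)|$ is bounded away from $1$, uniformly over all such $r$, $H$ and $\xi$.

Otherwise there are sequences with $|\xi_k(0)|=1$ and $\int_0^T\langle H_k\xi_k,\xi_k\rangle\to0$. Since $H_k^2\preceq2H_k$, also $\int_0^T|D_t\xi_k|^2\to0$. By the Arzelà–Ascoli theorem, a subsequence has $r_k\to r$ in $C^1$ and $\xi_k\to\xi$ uniformly. The limit $\xi$ is a parallel unit field with $\langle\mathcal N(\dot r)\xi,\xi\rangle\equiv0$. This forces $|\dot r|\ge\frac12$ and $\dot r=\pm|\dot r|\xi$, and the sign is constant by continuity. So $r$ traces a geodesic of length at least $T/2$ in $B$, a contradiction. Consequently the transition operator is bounded by $C_A'e^{-2\kappa(t-\tau)}$, with uniform constants.

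Now regard $V'(t)\in\mathbb R^n$ as a vector at $r(t)$, where its length is still $O(\delta)$, and put $\xi=V-V'$. In coordinates, (12) is Lipschitz in $(r,\dot r)$ uniformly in $\varepsilon$. Moreover $R=O(\delta^2)$ and $\partial_VR=O(\delta)$. Therefore

$$D_t\xi=-H_0\xi+O(\delta|\xi|)+O\big(\|(r,\dot r)-(r',\dot r')\|\big),\qquad H_0=\int_0^1D\operatorname{sat}(\dot r-V'-\theta\xi)\,d\theta.$$

By (11) and the Lipschitz continuity of $\mathcal N$, the operator $H=H_0+C\delta I$ satisfies (15) for small $\delta$. Replacing $H_0$ by $H$ changes only the term $O(\delta|\xi|)$. Variation of constants and Grönwall's inequality give the estimate once $CC_A'\delta\le\kappa$. ∎

### 4.2 Controller Design: Proof that (a) Implies (b)

We may enlarge $D$ so that $D\ge1$.

*Step 1: constants.* Choose $l\ge l_*$ with $K\subset\{b<l\}$, and let $B=\Omega_{l+1}$. The compact contractible manifold $\Omega_l$ is an absolute retract, so there is a continuous retraction of $\mathbb R^n$ onto it. Relative Whitney approximation gives a smooth map $\pi:\mathbb R^n\to B$ that is the identity near $K$.

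Solutions of (9) that start in $X$ and have commands in $W$ are uniformly bounded, together with their first two derivatives. Hence $r_0=\pi(r)$ is an $(\bar s-1,A_0)$-curve, for some $\bar s\ge2$ and $A_0$ independent of the solution. Choose, in this order,

$$A=A_0+C_3\bar s,\qquad\delta=\min\{\tfrac14,\delta_1,\delta_2(A)\},\qquad N=\lfloor(\bar s-1)/\delta\rfloor.$$

This is possible because $C_3$ does not depend on $A$. None of these numbers depends on $\varepsilon$. A $(K,\delta)$-transparent controller is $(K,\varepsilon)$-transparent for $\varepsilon\ge\delta$, so we may assume $\varepsilon\le\delta$.

*Step 2: the cascade.* Put $s_j=1-\varepsilon/2+(N-j)\delta$ for $0\le j\le N$. Then $s_j\in[\frac34,\bar s]$ and $s_0\ge\bar s-1$. For $j\ge1$, feed $r_{j-1}$ to the limiter at level $s_j$, with state $V_j$ and output $r_j$. If all $V_j(0)=0$, Lemma 4.2 shows by induction that

$$r_j\in B,\qquad|\dot r_j|\le s_j,\qquad|D_t\dot r_j|\le A_0+jC_3\delta\le A,\qquad|V_j|\le C_1\delta.\tag{16}$$

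The controller state is $z=(r,\dot r,V_1,\dots,V_N)$, with dynamics (9) and (12). By (13) and the pursuit law, $(r_j,\dot r_j)$ is a smooth function of $(r_{j-1},\dot r_{j-1},V_j)$, with Lipschitz constant independent of $\varepsilon$. Thus $x_N=(r_N,\dot r_N)$ is a uniformly Lipschitz function of $z$, and $\ddot r_N$ is a smooth function of $(z,\upsilon)$.

Let $\mathcal Z$ be the closure of the set reachable from $\{(a,0,\dots,0):a\in X\}$. It is compact. By continuous dependence it is forward invariant, and (16) holds along all solutions in it. The linear system (9) is exponentially stable. Applying Lemma 4.3 successively to $V_1,\dots,V_N$ shows that the $z$-system satisfies an estimate of the form (3) on $\mathcal Z$, uniformly in $\varepsilon$.

*Step 3: safety.* Put $e_1=q-r_N$ and $e_2=\dot q-\dot r_N+e_1$, and apply

$$u=g(x)^{-1}\big[-\mu(x)+\ddot r_N-(\dot q-\dot r_N)-ke_2\big].\tag{17}$$

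Then $\dot e_1=-e_1+e_2$ and $\dot e_2=-ke_2+d(x)$. Define

$$S=\{(x,z):z\in\mathcal Z,\ \|e_1\|\le D/k,\ \|e_2\|\le D/k\}.$$

On $S$ we have $\|x-x_N\|\le3D/k$. By (16), $x_N$ lies in $X_{B,\varepsilon/2}$, a compact subset of the interior of $X$. Choose $k\ge6D$ so large that $3D/k\le\varepsilon$ and $S\subset(\operatorname{int}X)\times\mathcal Z$. Since $\|d\|\le D$ on $X$, the error equations make $S$ forward invariant. Since $k\|e_2\|\le D$, the input (17) is bounded independently of $\varepsilon$.

*Step 4: transparency.* For $a\in X_{K,\varepsilon}$ take $z_a=(a,0,\dots,0)$. While $(r,\dot r)\in X_{K,\varepsilon}$, the maps $\pi$ and $\Phi$ are the identity near $r$, and $|\dot r|\le s_j-\varepsilon/2$. So $V_j\equiv0$ and $r_j\equiv r$ for every $j$. In particular $e_1(0)=e_2(0)=0$, so $(a,z_a)\in S$. Step 3 then gives $\|x-(r,\dot r)\|\le\varepsilon$.

*Step 5: incremental stability.* Let $\Delta$ denote the difference between two solutions in $S$. Then

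$$\|\Delta d\|\le D\big(\|\Delta x_N\|+2\|\Delta e_1\|+\|\Delta e_2\|\big).$$

Since $k\ge6D$, the function $\mathcal V=\|\Delta e_1\|+\|\Delta e_2\|/(4D)$ satisfies, almost everywhere,

$$\dot{\mathcal V}\le-\tfrac12\|\Delta e_1\|-\frac{k-5D}{4D}\|\Delta e_2\|+\tfrac14\|\Delta x_N\|\le-\tfrac12\mathcal V+\tfrac14\|\Delta x_N\|.$$

Together with Step 2, this gives (3) in the variables $(e_1,e_2,z)$, with a constant independent of $\varepsilon$ and $k$. The change of variables to $(x,z)$ is bi-Lipschitz uniformly in $\varepsilon$. This proves (b). ∎

### 4.3 Necessity: Proof of (10)

Let $\gamma$ be a trapped geodesic, and take $K=\Omega_{l_*}$ and $d=0$. By the geodesic equation, each derivative of $\gamma$ is bounded. Choose $w$ to bound $\mathcal L$ applied to all curves $t\mapsto\gamma(st+t_0)$ with $\frac12\le s\le\frac32$.

Consider a safe $(K,\varepsilon)$-transparent controller satisfying (3). The constants $C$ below do not depend on it or on $\varepsilon$. We command a motion that is slightly too fast:

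$$r(t)=\gamma((1+\varepsilon)t),\qquad\upsilon=\mathcal Lr.$$

Let $\zeta$ be a solution in $S$ with this command, and let $q$ be its position. For fixed $t$, compare $r$ with the admissible motion

$$r^t(\tau)=\gamma\big((1+\varepsilon)t+(1-\varepsilon)(\tau-t)\big).$$

It satisfies $r^t(t)=r(t)$ and $\|\mathcal Lr^t(\tau)-\upsilon(\tau)\|\le C\varepsilon(1+|t-\tau|)$. By transparency, some solution $\zeta^t$ in $S$ with command $\mathcal Lr^t$ follows $r^t$ to within $\varepsilon$.

Let $T=\Gamma\log(2\Gamma)$, so that $\Gamma e^{-T/\Gamma}=\frac12$. Apply (3) on the successive windows $[t-(i+1)T,t-iT]$ to obtain

$$\|\zeta(t)-\zeta^t(t)\|\le2^{-\lfloor t/T\rfloor}\operatorname{diam}S+C\Gamma\varepsilon\sum_{i\ge0}2^{-i}\big(1+(i+1)T\big).$$

Hence $\|q(t)-r(t)\|\le\varrho:=C\Gamma T\varepsilon$ for all large $t$.

If $\varrho$ exceeds a small constant depending only on $G$, then $\Gamma T\ge1/(C\varepsilon)$ and (10) follows. Otherwise $q=\exp_rV$ with $|V|\le C\varrho\le\rho_0$. The unit field $U=\dot r/(1+\varepsilon)$ is parallel along $r$, and safety gives $|\dot q|\le1$. By (7),

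$$\frac d{dt}\langle V,U\rangle\le1-(1+\varepsilon)+C\varrho^2.$$

Since $\langle V,U\rangle$ stays bounded, $\varepsilon\le C\varrho^2$. This is (10). In particular (b) fails, which completes the proof of Theorem 4.1. ∎

**Remark 4.4.** By (6), condition (a) holds whenever $|dh_0|_M^2M\succ2h_0\operatorname{Hess}_Mh_0$ on $\Omega$, since $b$ is then strictly convex along every geodesic. This includes every $h_0$ with negative definite Hessian in the metric $M$. In the design, the error bound $D$ determines only the tracking gain $k$. The constant $\Gamma$ may depend on $K$, $w$ and $D$, and we have not optimized it.

## 5 Obstructions to Incremental Practical Stability

Theorem 4.1 shows that the constants must deteriorate when a geodesic is trapped. We now show that typically no controller exists at all, even if an offset is allowed. Assumptions 3.1 and 3.2 remain in force, and only the plant $d=0$ is used.

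**Definition 5.1.** The set $X$ is *obstructed* if there are a compact $K\subset\Omega$, $w>0$, $\varepsilon\in(0,\frac12]$ and $c>0$ such that no safe $(K,\varepsilon)$-transparent controller is δ-ISpS with offset $c$.

The impossibility persists for larger $K,w$ and smaller $\varepsilon,c$. No restriction is placed on $n_z$, $\beta$, $\alpha$ or the size of $u$.

On the loop space $\Lambda=H^1(\mathbb R/\mathbb Z,\Omega)$ define

$$\mathcal E(\sigma)=\int_0^1|\dot\sigma|^2dt,\qquad\Lambda^T=\{\mathcal E<T^2\}.$$

A *persistent family* is a compact set $Y\subset\Lambda^{T_1}$ whose inclusion into $\Lambda^{T_2}$ is not homotopic to a constant map, for some $T_2>T_1>0$.

**Proposition 5.2.** *If there is a persistent family, then $X$ is obstructed.*

*Proof.* We show that turning periodic commands down to zero would contract the family through almost safe loops.

*Step 1: commands.* Mollify the loops of $Y$ at a small common scale. This is a homotopy within $\Lambda^{T_1}$, after which the loops depend continuously on their parameter in $C^\infty$. By compactness their lengths are at most $T_1-2\eta$ for some $\eta>0$.

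For each smoothed loop $\sigma$, let $\phi$ be the circle diffeomorphism fixing $0$ whose derivative is proportional to $(|\dot\sigma|^2+\eta^2)^{1/2}$. Then $\hat\sigma=\sigma\circ\phi^{-1}$ has speed at most $T_1-\eta$. For $\phi_\theta=(1-\theta)\,\mathrm{id}+\theta\phi$, the energy

$$\mathcal E(\sigma\circ\phi_\theta^{-1})=\int_0^1|\dot\sigma|^2/\phi_\theta'\,dt$$

is convex in $\theta$. So the resulting map $Y\ni\sigma\mapsto\hat\sigma$ is homotopic to the inclusion within $\Lambda^{T_1}$.

Put $r_\sigma(t)=\hat\sigma(t/T_1)$ and $\upsilon_\sigma=\mathcal Lr_\sigma$. Let $K$ be the union of the images of the $r_\sigma$, and let $w$ bound all the $\upsilon_\sigma$. For $\varepsilon\le\eta/T_1$, each $(r_\sigma,\dot r_\sigma)$ stays in $X_{K,\varepsilon}$.

*Step 2: responses.* Suppose that a safe $(K,\varepsilon)$-transparent controller satisfies (2). Fix $\zeta_0\in S$ and an integer $j\ge0$ with $\beta(\operatorname{diam}S,jT_1)\le c$. For $\theta\in[0,1]$, let $q_{\sigma,\theta}$ be the position response from $\zeta_0$ to the command $\theta\upsilon_\sigma$.

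The controller is time-invariant, so the shift of this solution by $T_1$ is another solution in $S$ with the same command. Hence

$$J_{\sigma,\theta}=q_{\sigma,\theta}((j+1)T_1)-q_{\sigma,\theta}(jT_1)$$

has norm at most $2c$. Define closed loops in $\mathbb R^n$ by

$$\ell_{\sigma,\theta}(t)=q_{\sigma,\theta}((j+t)T_1)-tJ_{\sigma,\theta},\qquad0\le t\le1.$$

By Grönwall's inequality they depend continuously on $(\sigma,\theta)$ in $H^1$. With $C$ depending only on $T_1$, they have three properties.

- The loop $\ell_{\sigma,0}$ does not depend on $\sigma$.
- By safety, $(\ell_{\sigma,\theta},\dot\ell_{\sigma,\theta}/T_1)$ stays within $Cc$ of $X$.
- By transparency and (2), $\ell_{\sigma,1}$ is within $C(\varepsilon+c)$ of $\hat\sigma$ in $W^{1,\infty}$.

Interpolate linearly from $\hat\sigma$ to $\ell_{\sigma,1}$, and then lower $\theta$ to zero. This joins $\sigma\mapsto\hat\sigma$ to a constant map through loops $\ell$ for which $(\ell,\dot\ell/T_1)$ stays within $C(\varepsilon+c)$ of $X$.

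*Step 3: return to $\Lambda^{T_2}$.* Take $\Phi$ from Lemma 3.4 for a level $l$ with $K\subset\Omega_l$. The open set

$$\{(q,\xi):\Phi_1(q)\in\Omega,\ |d\Phi_1\xi|<T_2/T_1\}$$

contains $X$, since the only safe velocity over $\partial Q$ is zero. It therefore contains the $C(\varepsilon+c)$-neighborhood of $X$ when $\varepsilon$ and $c$ are below a threshold that does not depend on the controller. Composing the homotopy of Step 2 with $\Phi_1$ puts it in $\Lambda^{T_2}$ and leaves each $\hat\sigma$ unchanged. This contradicts the persistence of $Y$. ∎

A *closed geodesic* is a nonconstant critical point $\gamma$ of $\mathcal E$. It is *nondegenerate* if its only periodic Jacobi fields are the constant multiples of $\dot\gamma$.

**Theorem 5.3.** *If the travel-time metric has a nondegenerate closed geodesic, then it has a persistent family, and $X$ is obstructed.*

*Proof.* Let $O\subset\Lambda$ be the circle of time shifts of the geodesic, and let $e_0$ be its energy. We use the Morse–Bott lemma [19, Section 2.4]. The normal bundle of $O$ splits as $N^-\oplus N^+$, where $N^-$ has finite rank $i$, and a neighborhood $\mathcal U$ of $O$ is homeomorphic to an open disc bundle in which

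$$\mathcal E=e_0-\|\xi^-\|^2+\|\xi^+\|^2.$$

For small $\eta>0$ put $\Lambda_j=\{\mathcal E<e_0+j\eta\}$, for $j=\pm1,\pm2$. These sets contain the constant loops. The set $F=\{\xi^-=0,\ \|\xi^+\|^2\le2\eta\}$ is closed in $\Lambda$ and misses $\Lambda_{-1}$.

Use singular homology with coefficients in $\mathbb Z_2$. The disc $\{\xi^+=0,\ \|\xi^-\|^2\le3\eta\}$ in one fiber defines a class $\mathfrak a\in H_i(\Lambda_1,\Lambda_{-2})$. Inclusion, excision and projection onto $N^-$ give maps

$$H_i(\Lambda_2,\Lambda_{-1})\to H_i(\Lambda_2,\Lambda_2\setminus F)\cong H_i\big(\mathcal U\cap\Lambda_2,(\mathcal U\cap\Lambda_2)\setminus F\big)\to H_i(N^-,N^-\setminus O).$$

They send the image of $\mathfrak a$ to the class of a fiber, which is nonzero by the Thom isomorphism. So $\mathfrak a$ has nonzero image in $H_i(\Lambda_2,\Lambda_{-1})$.

Suppose that both inclusions $\Lambda_{-2}\subset\Lambda_{-1}$ and $\Lambda_1\subset\Lambda_2$ induce zero on reduced homology. By the first, the image of $\mathfrak a$ in $H_i(\Lambda_1,\Lambda_{-1})$ has zero boundary, so it comes from $\tilde H_i(\Lambda_1)$. By the second, it then vanishes in $H_i(\Lambda_2,\Lambda_{-1})$, a contradiction.

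Hence some reduced cycle survives one of the two inclusions. Its support is a persistent family, and Proposition 5.2 applies. ∎

For $\phi\in C^\infty(Q)$, let $X_\phi$ be the safe set (5) with $h_0$ replaced by $e^{-2\phi}h_0$. This multiplies the speed limit by $e^{-\phi}$ and gives the metric $G_\phi=e^{2\phi}G$.

**Theorem 5.4.** *For all $\phi$ in a subset of $C^\infty(Q)$ that is open and dense in the $C^1$ norm, exactly one of the following holds: $G_\phi$ is nontrapping and $X_\phi$ satisfies Theorem 4.1(b), or $X_\phi$ is obstructed.*

*Proof.* The alternatives exclude each other, because (3) implies (2). It suffices to show that nontrapping and the existence of a persistent family are open conditions whose union is dense. Since $e^{-2\phi}h_0$ again satisfies Assumption 3.2, we may argue at $\phi=0$.

*Openness.* If $\|\phi\|_\infty\le\eta$, energies change by a factor between $e^{-2\eta}$ and $e^{2\eta}$. A persistent family for $(T_1,T_2)$ is therefore persistent for $(e^\eta T_1,e^{-\eta}T_2)$ when $\eta$ is small.

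For $\|\phi\|_{C^1}\le1$, the Hessian of $b$ in $G_\phi$ differs from (6) by $O(1/h_0)$. It is thus positive definite outside a fixed compact set, which contains all trapped geodesics of these metrics. If $\phi_k\to0$ in $C^1$, the Christoffel symbols converge uniformly there. Trapped geodesics of $G_{\phi_k}$ then have a subsequence converging to a trapped geodesic of $G$. So nontrapping is open.

*Density.* Let $\gamma$ be trapped and let $\eta>0$. By compactness there are times $t_1$ and $t_2\ge t_1+2$ at which the values of $(\gamma,\dot\gamma)$ are arbitrarily close. Interpolating between $\gamma(t_2+\cdot)$ and $\gamma(t_1+\cdot)$ over a unit interval gives a smooth closed immersed curve $\sigma$ in $\Omega_{l_*+1}$ with geodesic curvature less than $\eta$. After a small perturbation, $\sigma$ is embedded if $n\ge3$, and its self-intersections are finitely many transverse double points if $n=2$. Parametrize it by arclength.

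If $n=2$, use a cutoff of width $\rho$ to replace each branch near each double point by its tangent geodesic. The difference between the two curves and its first two derivatives are $O(\eta\rho^2)$, $O(\eta\rho)$ and $O(\eta)$. So the curvature remains $O(\eta)$, and no new double point appears for small $\rho$. In every dimension, the curvature vector $\mathbf k$ now vanishes near all self-intersections.

Use normal coordinates $(t,y)$, with $y\perp\dot\sigma(t)$, on a thin tube around the support of $\mathbf k$. With a cutoff $\chi_0\ge0$ equal to $1$ near zero, set

$$\phi_0=\chi_0(|y|/\rho')\,\langle\mathbf k(t),y\rangle.$$

For small $\rho'$ we have $\|\phi_0\|_{C^1}\le C\eta$. Along $\sigma$ we have $\phi_0=0$ and $\nabla\phi_0=\mathbf k$. The covariant acceleration of $\sigma$ in $G_{\phi_0}$ is therefore $\mathbf k-\nabla\phi_0=0$, so $\sigma$ is a closed geodesic.

Now add $\tau\chi_1(t)\chi_0(|y|/\rho')|y|^2$ to $\phi_0$, where $\chi_1\ge0$ is a bump function on an arc without double points. The curve remains a geodesic. The Hessian of the energy changes from $I_0$ to $I_0+\tau I_1$, where $I_1(\xi,\xi)$ is a positive multiple of $\int\chi_1|\xi^\perp|^2$.

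A periodic Jacobi field whose normal part vanishes on an arc is a constant multiple of $\dot\sigma$. So, modulo $\dot\sigma$, the form $I_1$ is positive definite on the kernel of the Fredholm form $I_0$. The Schur complement of $I_0+\tau I_1$ on that kernel is $\tau I_1+O(\tau^2)$, which is invertible for small $\tau>0$. Thus an arbitrarily $C^1$-small $\phi$ produces a nondegenerate closed geodesic, and Theorem 5.3 gives a persistent family. ∎

## 6 Case Study: A Planar Robot with a Slow Zone

Let $n=2$ and $M=I$, and let $Q$ be the unit disc. Take $h_0=\frac12\mathsf v(\rho)^2$ satisfying Assumption 3.2, where $\rho=\|q\|$, so that $\mathsf v(\rho)$ is the speed limit. A lap at radius $\rho$ takes time at least $2\pi a(\rho)$, where $a=\rho/\mathsf v$. Note that $a\to\infty$ as $\rho\to1$. In polar coordinates,

$$G=d\varsigma^2+a^2d\theta^2,\qquad d\varsigma=d\rho/\mathsf v.$$

**Proposition 6.1.** *Under Assumption 3.1, the following hold.*

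1. *If $a'>0$ on $(0,1)$, then Theorem 4.1(b) holds.*
2. *If $a'\ge0$ and $a'$ has a zero, then safe, transparent and exponentially δ-ISS controllers exist for all $K,w,\varepsilon$. For suitable $K,w$, their constants necessarily diverge as in (10).*
3. *If $a'<0$ somewhere, then $X$ is obstructed.*

*Proof.* (1) This is the classical Herglotz condition [18, Chapter 2]. The function $\int a\,d\varsigma$ has Hessian $(da/d\varsigma)\,G\succ0$, so it cannot stay bounded along a complete geodesic. Hence $G$ is nontrapping.

(2) A circle on which $a'=0$ is a closed geodesic, which gives (10). For $\eta>0$, the lower speed limit $e^{-\eta\rho^2}\mathsf v$ falls under (1). If $e^\eta(1-\varepsilon)\le1-\varepsilon/2$, a safe $(K,\varepsilon/2)$-transparent controller for that limit is safe and $(K,\varepsilon)$-transparent for $X$.

(3) Choose $\rho_1$ with $a'(\rho_1)<0$. The minimum $a_0$ of $a$ on $[\rho_1,1)$ is attained at some $\rho_2>\rho_1$, and $a_0<a(\rho_1)$. Consider a loop in $\{\rho\ge\rho_1\}$ that has winding number one and touches $\{\rho=\rho_1\}$. Its squared length is at least

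$$\Big(\int|d\varsigma|\Big)^2+\Big(\int a\,|d\theta|\Big)^2.$$

Either the loop stays in a fixed thin annulus on which $a$ is bounded away from $a_0$, or its radial variation is bounded away from zero. So its length is at least some fixed $T_2>2\pi a_0$. The circle $\rho=\rho_2$ therefore cannot be joined to a constant loop within $\Lambda^{T_2}$. These two loops form a persistent family for any $T_1\in(2\pi a_0,T_2)$. ∎

For example, take

$$\mathsf v(\rho)=(1+m\rho^2)\sqrt{1-\rho^2},\qquad m\ge0.$$

A large $m$ describes a relatively slow zone at the center, as one might impose around a human operator. Then

$$\frac{\rho\,a'}a=\frac{1-m\rho^2+2m\rho^4}{(1-\rho^2)(1+m\rho^2)},$$

and the numerator has minimum $1-m/8$, at $\rho=\frac12$. The three cases of Proposition 6.1 are therefore exactly $m<8$, $m=8$ and $m>8$. For every $m$, the map $(q,\xi)\mapsto(q,\xi/(1+m\|q\|^2))$ is a diffeomorphism from $X$ onto the unit ball of $\mathbb R^4$. The threshold cannot be detected from the topology of either $Q$ or $X$.

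## 7 Conclusion

For fully actuated second-order systems with compact energy-based safe sets, nontrapping of the travel-time metric is necessary and sufficient for safe and transparent exponential δ-ISS with constants that remain bounded as the speed margin vanishes. Under this condition, a bounded Lipschitz model error causes no offset. For a $C^1$-open and dense set of speed limits, failure of the condition forces a positive offset on every safe time-invariant controller that is sufficiently transparent for large enough commands, regardless of model accuracy. Our controllers are dynamic, and we have not determined when static feedback suffices. The obstruction in Section 5 uses time invariance and makes no claim about controllers driven by a clock.

## References

[1] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Transactions on Automatic Control*, vol. 47, no. 3, pp. 410–421, 2002.

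[2] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, no. 10, pp. 2508–2516, 2008.

[3] M. Zamani and P. Tabuada, "Backstepping design for incremental stability," *IEEE Transactions on Automatic Control*, vol. 56, no. 9, pp. 2184–2189, 2011.

[4] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

[5] P. Sangeerth, D. S. Sundarsingh, B. S. Dey, and P. Jagtap, "Controller for incremental input-to-state practical stabilization of partially unknown systems with invariance guarantees," arXiv:2510.10450, 2025.

[6] P. Sangeerth, P. Ghosh, and P. Jagtap, "Incremental input-to-state stabilization of partially unknown control-affine systems within prescribed safe sets," arXiv:2611.13556, 2026.

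[7] A. Singletary, S. Kolathaya, and A. D. Ames, "Safety-critical kinematic control of robotic systems," arXiv:2009.09100, 2020.

[8] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[9] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[10] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, vol. 75, pp. 306–328, 2017.

[11] A. M. Reach and C. North, "Smooth, efficient, and interruptible zooming and panning," arXiv:1801.09358, 2018.

[12] S. Alexander, R. Bishop, and R. Ghrist, "Total curvature and simple pursuit on domains of curvature bounded above," arXiv:0909.4113, 2009.

[13] M. Bramson, K. Burdzy, and W. Kendall, "Rubber bands, pursuit games and shy couplings," arXiv:1207.0597, 2012.

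[14] C. S. Morawetz, J. V. Ralston, and W. A. Strauss, "Decay of solutions of the wave equation outside nontrapping obstacles," *Communications on Pure and Applied Mathematics*, vol. 30, pp. 447–508, 1977.

[15] A. P. Morgan and K. S. Narendra, "On the uniform asymptotic stability of certain linear nonautonomous differential equations," *SIAM Journal on Control and Optimization*, vol. 15, no. 1, pp. 5–24, 1977.

[16] L. Rifford, "Closing geodesics in $C^1$ topology," *Journal of Differential Geometry*, vol. 91, no. 3, 2012.

[17] G. Thorbergsson, "Closed geodesics on non-compact Riemannian manifolds," *Mathematische Zeitschrift*, vol. 159, pp. 249–258, 1978.

[18] G. P. Paternain, M. Salo, and G. Uhlmann, *Geometric Inverse Problems, with Emphasis on Two Dimensions*. Cambridge University Press, 2023.

[19] W. Klingenberg, *Lectures on Closed Geodesics*. Springer, 1978.
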